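# Game-Theoretic $p$-Laplacian Learning Is as Hard as Solving Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The game-theoretic $p$-Laplacian is used in graph-based semi-supervised learning when labels are scarce. It assigns to each unlabeled vertex a fixed convex combination of the mean and the midrange of its neighbors. Each of these two rules alone can be solved in polynomial time, but no polynomial-time algorithm is known for their combination. In this work, we determine its complexity. For every fixed rational $p\in(2,\infty)$, computing the predicted labels is polynomial-time equivalent to solving simple stochastic games. This holds with two labeled points on unweighted, undirected graphs, which can be taken to be bounded-degree neighborhood graphs in $\mathbb R^3$ or 5-nearest-neighbor graphs. The reduction preserves values, and even telling a score above $0.99$ from a score below $0.01$ is as hard as solving parity games. Our main tool is an undirected gadget on which the two rules, when mixed, pass information in one direction only. The same gadget shows, unconditionally, that the standard monotone solver can need exponentially many iterations on points on a line.

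## 1. Introduction

The goal of graph-based semi-supervised learning is to extend a few given labels to all vertices of a similarity graph. The classical method sets the score of each unlabeled vertex to the *mean* of its neighbors' scores (Zhu et al., 2003). With very few labels, the resulting function is nearly constant (Nadler et al., 2009). Lipschitz learning uses the *midrange* instead, that is, the average of the largest and smallest neighboring scores (Kyng et al., 2015). It remains informative with few labels, but on geometric graphs it ignores the density of the unlabeled data (El Alaoui et al., 2016).

The game-theoretic $p$-Laplacian combines the two rules (Manfredi et al., 2015; Calder, 2019). For a weight $\beta\in(0,1)$ determined by $p$, it asks for a function that agrees with the labels and satisfies, at each unlabeled vertex $x$,

$$
u(x)=\frac{\beta}{\deg x}\sum_{y\sim x}u(y)+\frac{1-\beta}{2}\Big(\max_{y\sim x}u(y)+\min_{y\sim x}u(y)\Big). \tag{1}
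$$

When $p$ exceeds the dimension of the data, this method is well posed with finitely many labels and remains sensitive to the density (Calder, 2019).

The problems closest to (1) are all tractable on undirected graphs. The case $\beta=1$ is a Laplacian linear system (Spielman & Teng, 2004). The case $\beta=0$ has exact polynomial-time algorithms (Lazarus et al., 1999; Kyng et al., 2015). The *variational* $p$-Laplacian, which discretizes the same differential operator, leads to a convex program that can be solved quickly to high accuracy (Adil et al., 2019). For (1) itself, Flores et al. (2022) developed three solvers and proved convergence for the slowest of them. To our knowledge, it has remained open whether (1) can be solved in polynomial time, and no hardness result was known.

The difficulty can be seen in a long corridor of data points whose width cycles through $1,1,2,3$. A random walk has no long-run drift in this corridor, since it is reversible. The process behind the midrange, in which a fair coin decides which of two opponents moves a token, has no drift either. A mixture of the two does drift. As a result, one end of the corridor feels the score at the other end, while the influence in the opposite direction is exponentially small. An undirected graph can therefore hide an arbitrary directed circuit.

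Our contributions are the following.

- We embed every stopping simple stochastic game in an instance of (1) of polynomial size, preserving all values up to an exponentially small error (Theorem 7). The instance has two labels and bounded degree. It can be a neighborhood graph in $\mathbb R^3$ or a 5-nearest-neighbor graph.
- We deduce that (1) and simple stochastic games are polynomial-time equivalent for classification, exact solution and additive approximation. Any nontrivial constant accuracy is as hard as parity games, and is P-hard (Theorem 8).
- We prove an unconditional $2^{\Omega(n)}$ lower bound on the number of iterations of the monotone solver, on $n$ points of the real line (Proposition 9).

## 2. Preliminaries

**The learning problem.** Graphs are finite, simple, undirected and unweighted. An instance consists of a connected graph, a nonempty set $\Gamma$ of labeled vertices, and labels $g:\Gamma\to\{0,1\}$. For a tuple $a$ of reals and $\theta\in[0,1]$, let

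$$
H_\theta(a)=\theta\operatorname{mean}(a)+\frac{1-\theta}{2}\,(\max a+\min a).
$$

The map $H_\theta$ is monotone and 1-Lipschitz in the max norm, and $H_\theta(sa+t)=sH_\theta(a)+t$ for all reals $s,t$. On tuples of length one or two it is the mean. Define $\mathcal Tf(x)=H_\beta\big((f(y))_{y\sim x}\big)$ for $x\notin\Gamma$, and $\mathcal Tf=g$ on $\Gamma$. The *solution* $u$ is the fixed point of $\mathcal T$, and the predicted label of $x$ is 1 if $u(x)>1/2$.

The operator of Flores et al. (2022), with parameter $\lambda>0$ and a common edge weight $\omega>0$, gives (1) with $\beta=1/(1+2\lambda\omega(p-2))$. Thus $2<p<\infty$ corresponds to $0<\beta<1$, and we use $\beta$ from now on. The following fact is known (Manfredi et al., 2015).

**Lemma 1.** *Let $\beta\in(0,1]$. On a connected graph, any real values $g$ on a nonempty set $\Gamma$ extend to a unique solution of (1). It takes values in $[\min g,\max g]$.*

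We consider two classes of instances, each with exactly two labeled vertices.

- **Class A.** The vertices are rational points of $\mathbb R^3$, joined when their distance is at most a given radius $r$. All degrees are at most 7. The graph does not change if each point is moved by at most $r/30$.
- **Class B.** The graph is 5-regular, and its vertices are points of a Euclidean space. The neighbors of each point are exactly its five nearest points, and all edges have the same length.

In class B, every choice of a radial kernel gives all edges the same weight.

**Simple stochastic games.** A simple stochastic game (SSG) has two sinks $s_0,s_1$ and $N$ other vertices. Each of the latter has two successors and is a max, min or average vertex. Two players, Max and Min, choose the successor at their own vertices, and a fair coin chooses it at average vertices. Max wants to reach $s_1$. The game is *stopping* if, under every pair of positional strategies, a sink is reached almost surely from every vertex.

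We use the following results of Condon (1992). Both players have optimal positional strategies. The value $\operatorname{val}$ of a stopping SSG is the unique function with $\operatorname{val}(s_i)=i$ that satisfies the *Bellman equations*: at each other vertex it equals the maximum, minimum or average of its values at the successors, according to the type of the vertex. The *SSG problem* asks whether $\operatorname{val}(v)>1/2$. It lies in $\mathrm{NP}\cap\mathrm{coNP}$ and reduces in polynomial time to the stopping case. Whether it lies in P is a long-standing question.

We also need two standard estimates.

**Lemma 2.** *In a stopping SSG, the following claims hold.*

1. *Every value is rational with denominator at most $4^N$.*
2. *If $f(s_i)=i$ and $f$ satisfies every Bellman equation up to an error $\delta$, then $\|f-\operatorname{val}\|_\infty\le 4^N\delta$.*

Equation (1) describes a game known as tug-of-war with noise (Peres & Sheffield, 2008; Calder & Drenska, 2024). This gives the easy direction of our equivalence.

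**Proposition 3.** *Given an instance and a rational $\beta\in(0,1)$, one can construct in polynomial time a stopping SSG that has a vertex of value $u(x)$ for each vertex $x$ of the instance.*

Appendix A proves these three statements. The next two sections establish the converse of Proposition 3.

## 3. The one-way wire

An SSG has two features that an instance of (1) lacks: its edges are directed, and its vertices have owners. In this section, we recover the first. We define an undirected gadget that acts as a directed edge, solve (1) on it exactly, and use it to simulate directed networks.

### 3.1 Drift from two rules without drift

A *pendant block* is obtained from the complete graph $K_7$ by deleting the edges of a path on three vertices and of a perfect matching on the other four. One vertex then has degree 4 and the others have degree 5. To *attach* a block to a vertex $x$, we join its vertex of degree 4 to $x$. By Lemma 1, the solution equals $u(x)$ on an unlabeled block attached to $x$.

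**Definition 1.** A *wire with $k$ periods* from a tail $x$ to a head $y$ has layers $0,1,\dots,4k$. Layer $0$ is $\{x\}$ and layer $4k$ is $\{y\}$. There are two types.

- **Type A.** The layer sizes are $1,1,2,3,1,1,2,3,\dots,1$. Each layer is a clique, and consecutive layers are completely joined.
- **Type B.** The layer sizes are $1,1,4,2,1,1,4,2,\dots,1$. A layer of size one is completely joined to the adjacent layers. Each layer of size four is split into two pairs, and each pair is joined to its own vertex of the next layer. Pendant blocks are then attached until every vertex of layers $1,\dots,4k-1$ has degree 5.

A vertex in an interior layer $i$ has $n_i^-$ neighbors in layer $i-1$, has $n_i^+$ neighbors in layer $i+1$, and has degree $d_i$. These numbers depend only on $i \bmod 4$. Put

$$
c_i^\pm=\beta\,\frac{n_i^\pm}{d_i}+\frac{1-\beta}{2}.
$$

| $i \bmod 4$ | 1 | 2 | 3 | 0 |
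|---|---|---|---|---|
| A: $(n_i^-,n_i^+,d_i)$ | $(1,2,3)$ | $(1,3,5)$ | $(2,1,5)$ | $(3,1,4)$ |
| A: $c_i^-/c_i^+$ | $\frac{3-\beta}{3+\beta}$ | $\frac{5-3\beta}{5+\beta}$ | $\frac{5-\beta}{5-3\beta}$ | $\frac{2+\beta}{2-\beta}$ |
| B: $(n_i^-,n_i^+,d_i)$ | $(1,4,5)$ | $(1,1,5)$ | $(2,1,5)$ | $(2,1,5)$ |
| B: $c_i^-/c_i^+$ | $\frac{5-3\beta}{5+3\beta}$ | $1$ | $\frac{5-\beta}{5-3\beta}$ | $\frac{5-\beta}{5-3\beta}$ |

Let $\rho$ be the product of the four ratios $c_i^-/c_i^+$. Multiplying out gives

$$
1-\rho_{\mathrm A}=\frac{2\beta(1-\beta^2)}{30+\beta-6\beta^2-\beta^3},
\qquad
1-\rho_{\mathrm B}=\frac{10\beta(1-\beta)}{25-9\beta^2}.
$$

The first denominator is at most $30(1+\beta)$ and the second is at most 25. Hence, for both types,

$$
0<\rho\le 1-\frac{\beta(1-\beta)}{15}. \tag{2}
$$

Notice that $\rho=1$ at $\beta=0$ and at $\beta=1$, the two tractable cases, and that $\rho<1$ everywhere in between.

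For $\beta\in(0,1)$, define $w_0=1$ and $w_i=w_{i-1}c_i^-/c_i^+$ for all $i\geq1$. Let $S_i=\sum_{j<i}w_j$ and $W=\sum_{j\ge0}w_j$. Since $w_{i+4}=\rho w_i$, the sum $W$ is finite. It does not depend on the length of the wire.

**Lemma 4.** *Let $\beta\in(0,1)$ and fix values $u(x),u(y)$ at the tail and head of a wire with $k$ periods. The unique extension that satisfies (1) at all other vertices of the wire equals*

$$
u(x)+\frac{S_i}{S_{4k}}\big(u(y)-u(x)\big) \tag{3}
$$

*on layer $i$ and on the blocks attached to it. Moreover, $S_{4k}=(1-\rho^k)W$ and $w_{4k-1}\le\rho^k$.*

The proof is in Appendix B. By (3), the neighbor of the tail differs from the tail by about $(u(y)-u(x))/W$, a constant fraction of the whole difference, however long the wire is. The neighbors of the head differ from the head by an exponentially small fraction. Both statements hold whatever the sign of $u(y)-u(x)$.

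### 3.2 Simulating directed networks

Fix an integer $K\ge2$. Our constructions will work for all $\beta\in[1/K,\,1-1/K]$ at once.

**Definition 2.** A *network* is a directed multigraph with two terminals $s_0,s_1$ of out-degree zero, in which every other node has one, two or three outgoing arcs. A function $f$ from the nodes to $[0,1]$ is *$\delta$-consistent* if $f(s_i)=i$ and, for every other node $x$ with successors $y_1,\dots,y_q$, there is $\theta_x\in[0,\,1-1/K]$ such that

$$
\big|f(x)-H_{\theta_x}\big(f(y_1),\dots,f(y_q)\big)\big|\le\delta .
$$

We let the weight $\theta_x$ depend on $x$ because incoming wires raise the degree of $x$, which dilutes the mean in (1).

**Proposition 5.** *Let $D$ be a weakly connected network with $M$ arcs, and let $k\ge30K$. In time polynomial in $M$ and $k$, one can construct an instance of class A, and also one of class B, with the following properties. Its vertices include the nodes of $D$, and its labels are $g(s_i)=i$. For every $\beta\in[1/K,\,1-1/K]$, the restriction of the solution to $D$ is $\delta$-consistent with*

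$$
\delta=14(M+2)\,e^{-k/(30K)}.
$$

The construction first reduces the in-degrees and then replaces each arc by a wire (see Appendix C). Wires of different lengths transmit almost the same fraction $1/W$, which is what allows us to route them in $\mathbb R^3$.

## 4. Stochastic games as label propagation

In this section, we recover the second missing feature, ownership of vertices, and then state the main theorem.

The rule $H_\theta$ treats large and small values symmetrically, so a maximum can only be computed with the help of the labels. We use the identities

$$
\max(a,a')=\operatorname{median}(a,a',1),\qquad \min(a,a')=\operatorname{median}(a,a',0), \tag{4}
$$

which hold for $a,a'\in[0,1]$. It therefore suffices to compute a median of three values.

**Definition 3.** The *median gadget* of depth $R$ with inputs $y_1,y_2,y_3$ has a node for each $m\in\mathbb Z_{\ge0}^3$ with $m_1+m_2+m_3\le R$. Its root is $(0,0,0)$. A node $m$ with coordinate sum below $R$ has the successors $m+e_1,m+e_2,m+e_3$. A node with coordinate sum $R$ has the single successor $y_i$, where $i$ is the first index minimizing $m_i$.

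One can think of an election with $R$ ballots, in which the input with the fewest votes is selected. Each ballot is cast by Max, by Min, or at random. Either player can give one input more than a third of the votes with high probability, and so veto it. Min can veto the largest input and Max can veto the smallest, which leaves the median.

**Lemma 6.** *If $f$ is $\delta$-consistent on a network containing this gadget, then*

$$
\big|f(\mathrm{root})-\operatorname{median}\big(f(y_1),f(y_2),f(y_3)\big)\big|\le (R+1)\delta+e^{-R/(18K^2)} .
$$

The proof is in Appendix D. Both the wire and the median gadget reach exponentially small error at polynomial size. This is enough to absorb the factor $4^N$ of Lemma 2, and leads to our main result (see Appendix E).

**Theorem 7.** *Given a stopping SSG with $N$ non-sink vertices and integers $b\ge1$ and $K\ge2$, one can construct in time polynomial in $N$, $b$ and $K$ an instance of class A, and also one of class B, with the following property. Its vertices include those of the game, and for every $\beta\in[1/K,\,1-1/K]$ its solution satisfies*

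$$
|u(v)-\operatorname{val}(v)|\le2^{-b}\qquad\text{for every vertex } v \text{ of the game.}
$$

The size of the instance is polynomial in $K$. The simulation therefore persists when $\beta$ is inverse-polynomially close to either tractable endpoint.

## 5. Algorithms

We now draw two kinds of consequences. The first applies to every algorithm for (1). The second is an unconditional lower bound for the monotone iteration.

### 5.1 General solvers

**Theorem 8.** *Fix a rational $\beta\in(0,1)$. Claims 1–4 hold for general instances, for class A, and for class B.*

1. *Deciding whether $u(x)>1/2$ is equivalent to the SSG problem under polynomial-time many-one reductions.*
2. *Computing $u$ exactly is polynomial-time equivalent to computing the values of a stopping SSG.*
3. *The solution can be approximated to additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$ if and only if the values of stopping SSGs can.*
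4. *For every fixed $\epsilon\in(0,1/2)$, deciding the winner of a parity game reduces in polynomial time to distinguishing $u(x)\ge1-\epsilon$ from $u(x)\le\epsilon$.*
5. *On class B, the problem in claim 4 is P-hard under logarithmic-space reductions.*

The proof is in Appendix F. By claim 4, the difficulty is not confined to points near the decision boundary. By the definition of class A, it also survives any perturbation of the points by up to $r/30$. Claim 5 separates (1) from the case $\beta=1$ unless $\mathrm{NC}=\mathrm P$, since linear systems can be solved in NC.

### 5.2 The monotone iteration

The gradient-descent-like solver of Flores et al. (2022), with step sizes for which it is monotone, has the form

$$
u_{j+1}(x)=u_j(x)+h_j(x)\big(\mathcal Tu_j(x)-u_j(x)\big),\qquad h_j(x)\in[0,1]. \tag{5}
$$

This form also covers value iteration and single-vertex Gauss–Seidel updates.

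**Proposition 9.** *Let $\beta\in(0,1)$, $k\ge1$ and $\rho=\rho_{\mathrm A}$. There is a neighborhood graph of $n=14k+2$ points on the real line, with two labels and with vertices $z_0,z_1$ satisfying $u(z_0)=0$ and $u(z_1)=1$, for which the following claims hold.*

1. *Suppose $u_0$ agrees with the labels and equals a constant $t\in[0,1]$ elsewhere. Then every iteration (5) satisfies $u_j(z_1)-u_j(z_0)\le j\rho^k$.*
2. *There is a function $f$ that agrees with the labels and has $\|\mathcal Tf-f\|_\infty\le\rho^k$, but $\|f-u\|_\infty\ge1/2$.*

The proof is in Appendix G. By (2), reaching error $1/4$ takes at least $\frac12\exp\big(\beta(1-\beta)k/15\big)=2^{\Omega(n)}$ iterations. The second claim concerns stopping rules for any solver: even an exponentially small residual need not certify a good answer.

## 6. Relation to existing work

Equation (1) on graphs was studied by Manfredi et al. (2015), and Calder (2019) proposed it for learning with few labels. Calder & Drenska (2024) used its game interpretation to prove consistency results. The work closest to ours is that of Flores et al. (2022). They found that their Newton-like and semi-implicit solvers are fast in experiments, and noted that these two lack convergence guarantees. By Theorem 8, a polynomial bound on the running time of either one, even for constant accuracy, would put parity games in P.

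For $\beta=0$, the algorithms of Lazarus et al. (1999) and Kyng et al. (2015) repeatedly find a steepest path between vertices of known value and fix the solution along it. Peres & Šunić (2019) extended this approach to a biased coin, and showed by an example that it breaks down when the bias varies between vertices. In our instances the coin is fair and every vertex follows the same rule.

On *directed* graphs without noise, games with a random order of moves correspond to bidding games (Lazarus et al., 1999). Avni et al. (2021) raise the question of how their complexity compares with that of general stochastic games. Asadi et al. (2026) prove an equivalence with SSGs for a generalized class of bidding games. Hardness for directed graphs does not by itself transfer to similarity graphs, as the polynomial-time algorithms for $\beta=0$ indicate. The transfer is provided by the wire, which works only for $0<\beta<1$.

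Parity games can be solved in quasipolynomial time (Calude et al., 2017). A recent preprint announces a quasipolynomial algorithm for stochastic mean-payoff games (OpenAI, 2026). Through Proposition 3, that algorithm would also compute the labels predicted by (1). None of our proofs depends on it.

Lastly, several ingredients have precedents. That a mixture of two fair games can be biased is Parrondo's paradox (Harmer & Abbott, 1999), and the wire is an instance of it. The median gadget resembles the proportional veto principle of social choice (Moulin, 1981). The passage from parity games to SSGs is due to Chatterjee & Fijalkow (2011), and the simulation of rational probabilities by fair coins follows Zwick & Paterson (1996). The embedding in $\mathbb R^3$ uses the grid drawings of Eades et al. (2000).

## 7. Summary

We showed that game-theoretic $p$-Laplacian learning is polynomial-time equivalent to solving simple stochastic games throughout the range $2<p<\infty$, although both endpoints and the variational counterpart are tractable. The cause is that mixing the mean with the midrange creates a drift on undirected graphs. The same drift makes the monotone solver exponentially slow.

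Theorem 8 is an equivalence, and does not rule out a polynomial-time algorithm for both problems. Our results are also worst-case, and do not address points sampled independently from a smooth density. We do not know whether the equivalence holds for neighborhood graphs in the plane, or for graphs of maximum degree three or four.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** The continuous map $\mathcal T$ preserves the set of functions with values in $[\min g,\max g]$. By Brouwer's theorem it has a fixed point in this set.

Let $u,u'$ be two solutions, and suppose $\mu=\max(u-u')>0$. A vertex $x$ attaining $\mu$ is unlabeled. The midranges of $u$ and $u'$ over its neighbors differ by at most $\mu$, so

$$
\mu\le\beta\operatorname*{mean}_{y\sim x}\big(u(y)-u'(y)\big)+(1-\beta)\mu .
$$

Since $\beta>0$, every neighbor of $x$ attains $\mu$ as well. By connectivity a labeled vertex attains $\mu$, a contradiction. Exchanging $u$ and $u'$ gives $u=u'$. ∎

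**Proof of Lemma 2.** A pair of positional strategies defines a substochastic transition matrix $P$ on the $N$ non-sink vertices. Since the game is stopping, from every vertex the chain has a path of at most $N$ steps to a sink. This path has probability at least $2^{-N}$. The expected absorption time is therefore at most $N2^N\le4^N$, so $(I-P)^{-1}$ exists, is nonnegative, and has row sums at most $4^N$.

For claim 1, let both players be greedy with respect to $\operatorname{val}$. The values then solve a linear system with the integer matrix $2(I-P)$ and an integer right-hand side. Each row has $\ell_1$-norm at most 4, so the determinant is at most $4^N$ in absolute value. Cramer's rule gives the claim.

For claim 2, let Max be greedy with respect to $f$ and Min be greedy with respect to $\operatorname{val}$. Then $f-\operatorname{val}\le P(f-\operatorname{val})+\delta$ component-wise, and hence $f-\operatorname{val}\le4^N\delta$. Exchanging the roles of $f$ and $\operatorname{val}$ gives the other bound. ∎

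**Proof of Proposition 3.** Identify each labeled vertex with the sink of its label. For each unlabeled $x$, add a max vertex $x^+$ and a min vertex $x^-$ whose successors are the neighbors of $x$. Make $x$ a chance vertex that moves to each neighbor with probability $\beta/\deg x$, and to each of $x^\pm$ with probability $(1-\beta)/2$.

Under any strategies, chance moves follow a shortest path to $\Gamma$ with positive probability, so the game is stopping. Eliminating $x^\pm$ from its Bellman equations gives (1).

It remains to make the game simple. Replace each max or min vertex by a binary tree of vertices of the same type, repeating the successor if there is only one. Now take a chance vertex with $q$ successors whose probabilities have common denominator $Q$. Let $\ell=\lceil\log_2Q\rceil$. Split $\{0,\dots,2^\ell-1\}$ into $q$ intervals whose lengths are the numerators, and one remainder interval of length $2^\ell-Q$.

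Reveal a uniform $\ell$-bit integer one bit at a time, starting from the most significant, until its interval is determined. Then move to the corresponding successor, or restart in the case of the remainder. At each depth at most $q$ prefixes are undetermined, so this uses $O(q\ell)$ average vertices. Both replacements preserve the values and the stopping property. ∎

## Appendix B. Proof of Lemma 4

Let $f$ be the function (3), and put $\Delta=(u(y)-u(x))/S_{4k}$. It takes the prescribed values at $x$ and $y$. A vertex of a pendant block has the same value as all its neighbors, so (1) holds there.

Let $z$ lie in layer $i$, where $0<i<4k$. Among the increments $f(z')-f(z)$ over $z'\sim z$, there are $n_i^+$ equal to $\Delta w_i$ and $n_i^-$ equal to $-\Delta w_{i-1}$, and the rest are zero. Zero lies between $\Delta w_i$ and $-\Delta w_{i-1}$. These two numbers are thus the largest and the smallest increments, in one order or the other. It follows that

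$$
\begin{aligned}
H_\beta\big((f(z'))_{z'\sim z}\big)-f(z)
&=\beta\Delta\,\frac{n_i^+w_i-n_i^-w_{i-1}}{d_i}+\frac{1-\beta}{2}\,\Delta\,(w_i-w_{i-1})\\
&=\Delta\,(c_i^+w_i-c_i^-w_{i-1})=0 .
\end{aligned}
$$

Uniqueness follows from Lemma 1, applied to the wire with $\Gamma=\{x,y\}$.

Since $w_{i+4}=\rho w_i$, we have $\sum_{j\ge4k}w_j=\rho^kW$, and so $S_{4k}=(1-\rho^k)W$. Finally, $c_{4k}^-\ge c_{4k}^+$ for both types, so $w_{4k-1}\le w_{4k}=\rho^k$. ∎

## Appendix C. Proof of Proposition 5

We first reduce the in-degrees, then build the two instances, and finally verify consistency.

### C.1 Reducing the in-degrees

For each node $y$ of $D$ with $j\ge1$ incoming arcs, add a path of new *relay* nodes

$$
y^{(1)}\to y^{(2)}\to\dots\to y^{(j+1)}\to y,
$$

and redirect the $i$-th incoming arc of $y$ to $y^{(i)}$. Call the resulting network $D'$.

An original node now has in-degree at most 1 and out-degree at most 3. A relay has in-degree at most 2 and out-degree 1. There are no loops or parallel arcs. There are no opposite arcs either, because only the last relay of a path points to an original node, and no original node points to a last relay. The underlying graph of $D'$ is thus simple and connected, has maximum degree at most 4, and has $O(M)$ vertices.

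Suppose $f$ is $\delta'$-consistent on $D'$. Then $|f(y^{(i)})-f(y)|\le(M+1)\delta'$ for every relay. Since $H_\theta$ is 1-Lipschitz, the restriction of $f$ to $D$ is $(M+2)\delta'$-consistent. It therefore suffices to obtain $\delta'=14\eta$ on $D'$, where

$$
\eta=e^{-k/(30K)}\le\tfrac12 .
$$

### C.2 The instance of class A

We use the following theorem of Eades et al. (2000). Given an $n$-vertex graph of maximum degree at most 6, one can find in polynomial time a drawing inside a box of side $O(n)$ in which the vertices are distinct points of $\mathbb Z^3$, the edges are routes along grid lines, and routes meet only at common endpoints.

Draw $D'$ in this way and scale the drawing by $4k$. The route of each arc $e$ now has length $4k_e$ for an integer $k_e\ge k$.

We claim that two integer points of the scaled drawing are at distance 1 only if they are consecutive on a route. Every point of the drawing has at least two coordinates divisible by $4k$. If two such points differ by 1 in one coordinate, then for one of them this coordinate is not divisible by $4k$. That point lies in the interior of a scaled grid edge parallel to this coordinate. The edge belongs to a route and contains both points, which proves the claim. All other pairs of distinct integer points of the drawing are at distance at least $\sqrt2$.

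Along the route of $e$, starting from its tail, place the layers of a type A wire with $k_e$ periods at the successive integer points. A layer at the point $P$ uses the first one, two or three of the points $P$, $P+e_1/20$ and $P-e_1/20$. Take $r=6/5$.

Points in the same layer or in consecutive layers are at distance at most $1.1$. All other pairs are at distance at least $\sqrt2-0.1>1.31$. The neighborhood graph is therefore exactly $D'$ with each arc replaced by a type A wire. Moving each point by at most $r/30$ changes distances by at most $0.08$, and so preserves the graph.

A node of $D'$ has one neighbor for each outgoing arc and three for each incoming arc, so its degree is at most 7. All other vertices have degree at most 5.

### C.3 The instance of class B

Replace each arc $e$ of $D'$ by a type B wire with $k_e=k$ periods. A node of $D'$ has one neighbor for each outgoing arc and two for each incoming arc, so its degree is at most 5. Attach pendant blocks to the nodes until the graph is 5-regular.

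Represent each vertex by the indicator vector of its incident edges. Adjacent vertices are then at squared distance 8, and all other pairs are at squared distance 10. The instance is thus in class B.

### C.4 Consistency

The argument is the same for both instances. By Lemma 1, $u$ takes values in $[0,1]$. Since $\beta(1-\beta)\ge1/(2K)$, the bound (2) gives $\rho^{k_e}\le\eta$ for every arc $e$.

Fix a non-terminal node $x$ of $D'$. Let $a=(a_1,\dots,a_q)$ be the values of $u$ at its successors, and let $d\le7$ be its degree in the instance. For each neighbor $z$ of $x$, put $t_z=W\,(u(z)-u(x))$. Equation (1) at $x$ says that $H_\beta\big((t_z)_{z\sim x}\big)=0$. Lemma 4 applies to every wire, and there are three kinds of neighbors.

- If $z$ lies on the wire of the $j$-th outgoing arc $e$, then $t_z=(a_j-u(x))/(1-\rho^{k_e})$. This is within $\eta/(1-\eta)\le2\eta$ of $a_j-u(x)$.
- If $z$ lies on the wire of an incoming arc $e$, then $|t_z|\le w_{4k_e-1}/(1-\rho^{k_e})\le2\eta$.
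- If $z$ lies in a block attached to $x$, then $t_z=0$.

Define

$$
\varphi(t)=H_\beta\big(a_1-t,\dots,a_q-t,\underbrace{0,\dots,0}_{d-q}\big).
$$

Since $H_\beta$ is 1-Lipschitz, $|\varphi(u(x))|\le2\eta$. If $d=q$, this reads $|u(x)-H_\beta(a)|\le2\eta$, and we take $\theta_x=\beta$.

If $d>q$, then

$$
\varphi(t)=\frac{\beta q}{d}\big(\operatorname{mean}(a)-t\big)+\frac{1-\beta}{2}\Big[(\max a-t)_+-(t-\min a)_+\Big].
$$

This function is continuous and piecewise linear, and every piece has slope at most $-\beta/7-(1-\beta)/2\le-1/7$. On the interval $[\min a,\max a]$ the positive parts can be dropped. Hence $\varphi$ vanishes at the point $H_{\theta_x}(a)$ of this interval, where

$$
\theta_x=\frac{\beta q/d}{\beta q/d+1-\beta}\le\beta\le1-\frac1K .
$$

It follows that $|u(x)-H_{\theta_x}(a)|\le7\,|\varphi(u(x))|\le14\eta$. ∎

## Appendix D. Proof of Lemma 6

Let $\mu$ be the median, and let $i$ be an index maximizing $f(y_i)$. Then $f(y_j)\le\mu$ for both $j\ne i$.

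Consider the following Markov chain started at the root. From a node $m$ with coordinate sum below $R$, it moves

- to a uniformly random successor, with probability $\theta_m$;
- to a successor maximizing $f$, with probability $(1-\theta_m)/2$;
- to $m+e_i$, with probability $(1-\theta_m)/2$.

From a node with coordinate sum $R$, it moves to the single successor and stops. Denote by $J$ the index of the input it reaches.

The value $f(m+e_i)$ is at least the minimum of $f$ over the successors of $m$. By consistency, $f$ at each node of the gadget is therefore at most $\delta$ plus the expected value of $f$ after one step. The chain takes $R+1$ steps, so

$$
f(\mathrm{root})\le\mathbb E f(y_J)+(R+1)\delta\le\mu+\Pr(J=i)+(R+1)\delta .
$$

In each of the first $R$ steps, conditionally on the past, coordinate $i$ increases with probability at least

$$
\frac{\theta_m}{3}+\frac{1-\theta_m}{2}=\frac13+\frac{1-\theta_m}{6}\ge\frac13+\frac1{6K}.
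$$

Its final value thus stochastically dominates a binomial variable with $R$ trials and success probability $\frac13+\frac1{6K}$. The event $J=i$ requires this final value to be at most $R/3$. By Hoeffding's inequality,

$$
\Pr(J=i)\le\exp\big(-2R/(6K)^2\big)=e^{-R/(18K^2)}.
$$

This proves the upper bound. The argument did not use the values at the terminals, and $H_\theta(1-a)=1-H_\theta(a)$. Applying it to $1-f$ proves the lower bound. ∎

## Appendix E. Proof of Theorem 7

Let $L=2N+b+1$ and $R=18K^2L$. We turn the game into a network $D$ whose terminals are the sinks.

- An average vertex keeps its two successors.
- A max vertex with successors $y,y'$ becomes the root of a new median gadget of depth $R$ with inputs $y,y',s_1$.
- A min vertex with successors $y,y'$ becomes the root of a new median gadget of depth $R$ with inputs $y,y',s_0$.

We also add one node with successors $s_0$ and $s_1$. In a stopping game every vertex has a path to a sink, so $D$ is weakly connected. It has $M\le3N(R+1)^3+2$ arcs.

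Apply Proposition 5 with

$$
k=30K\Big(L+\big\lceil\log_2\big(14(M+2)(R+1)\big)\big\rceil\Big).
$$

The construction takes time polynomial in $N$, $b$ and $K$. For every $\beta\in[1/K,\,1-1/K]$, the solution $u$ is $\delta$-consistent on $D$ with $\delta\le2^{-L}/(R+1)$.

On pairs, $H_\theta$ is the mean. Hence $u$ satisfies the Bellman equation of each average vertex up to $\delta$. By Lemma 6 and (4), it satisfies the Bellman equation of each max or min vertex up to

$$
(R+1)\delta+e^{-L}\le2\cdot2^{-L}=4^{-N}2^{-b}.
$$

Claim 2 of Lemma 2 now gives $|u(v)-\operatorname{val}(v)|\le2^{-b}$ at every vertex $v$ of the game. ∎

## Appendix F. Proof of Theorem 8

Fix $K$ with $\beta\in[1/K,\,1-1/K]$. In claims 1–3, the reduction from (1) to games is Proposition 3. We give the reductions in the other direction.

**Claim 1.** Take a stopping SSG and a vertex $v$. By Lemma 2, either $\operatorname{val}(v)\le\frac12$ or $\operatorname{val}(v)\ge\frac12+2^{-2N-1}$.

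Let $\ell=2N+2$ and $v_0=s_0$. For $i=1,\dots,\ell$, add an average vertex $v_i$ with successors $v$ and $v_{i-1}$. The game remains stopping, and $\operatorname{val}(v_\ell)=(1-2^{-\ell})\operatorname{val}(v)$. This is at most $\frac12-2^{-\ell-1}$ in the first case and at least $\frac12+2^{-\ell}$ in the second. Apply Theorem 7 to the enlarged game with $b=\ell+2$. Then $u(v_\ell)>\frac12$ if and only if $\operatorname{val}(v)>\frac12$.

**Claim 2.** Distinct fractions with denominators at most $4^N$ differ by at least $2^{-4N}$. Apply Theorem 7 with $b=4N+2$. Then $\operatorname{val}(v)$ is the unique such fraction within $2^{-b}$ of $u(v)$, and continued fractions recover it in polynomial time.

**Claim 3.** Apply Theorem 7 with $b=\lceil\log_2(2/\epsilon)\rceil$, and approximate $u$ to error $\epsilon/2$.

**Claim 4.** We follow Chatterjee & Fijalkow (2011) and keep track of the gap. Take a parity game with $n$ vertices. Without loss of generality, every vertex has two successors and a priority in $\{1,\dots,2n\}$, and Max wins if the least priority seen infinitely often is even. From each vertex, one of the players has a positional winning strategy (Emerson & Jutla, 1991).

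Let $\xi=2^{-\ell}$, where $\ell=\lceil\log_2(4n/\epsilon)\rceil$. Whenever the token enters a vertex of priority $j$, stop the game with probability $\xi^j$, at $s_1$ if $j$ is even and at $s_0$ otherwise. A chain of $j\ell$ average vertices implements this test. The result is a stopping SSG of polynomial size.

Suppose Max wins the parity game from $v$, and fix a positional winning strategy. Against any positional strategy of Min, the token follows a simple path and then repeats a simple cycle until it is stopped. The least priority $j$ on the cycle is even.

The probability of stopping before the cycle is at most $n\xi$. In each lap of the cycle, the probability of stopping is at least $\xi^j$, and the probability of stopping at $s_0$ is at most $n\xi^{j+1}$. The token therefore ends at $s_0$ with probability at most $2n\xi\le\epsilon/2$, and $\operatorname{val}(v)\ge1-\epsilon/2$. Symmetrically, $\operatorname{val}(v)\le\epsilon/2$ if Min wins. Apply Theorem 7 with $b=\lceil\log_2(2/\epsilon)\rceil$.

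**Claim 5.** Evaluating a monotone Boolean circuit of fan-in two is P-complete (Goldschlager, 1977). Such a circuit is an acyclic, hence stopping, SSG: OR gates are max vertices, AND gates are min vertices, and inputs are sinks. The value of each gate is its Boolean output. Apply Theorem 7 with $b=\lceil\log_2(2/\epsilon)\rceil$.

In the class B construction, each vertex is named by a constant number of polynomially bounded indices. Adjacency is decided by arithmetic on these indices and by counting the arcs that enter a node. The reduction thus runs in logarithmic space. ∎

## Appendix G. Proof of Proposition 9

Take adjacent vertices $x_0,x_1$ with labels 0 and 1. For $i=0,1$, add a type A wire with $k$ periods from the tail $x_i$ to an unlabeled head $z_i$. Each wire has $7k+1$ vertices.

To realize this graph on the line, put $x_0$ at 0 and $x_1$ at 1. Place the layers of the two wires at successive integers going outwards, with offsets $0$ and $\pm1/20$, and use the radius $6/5$. The function that equals $i$ on the wire of $x_i$ satisfies (1), so it is the solution.

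For $t\in[0,1]$, let $f_t$ agree with the labels, equal $t$ at $z_0$ and $z_1$, and follow (3) on each wire. By Lemma 4, $\mathcal Tf_t=f_t$ except possibly at the two heads. Put $\kappa=w_{4k-1}/S_{4k}$, which is at most $\rho^k$ because $S_{4k}\ge1$. All neighbors of $z_0$ have value $t-t\kappa$, and all neighbors of $z_1$ have value $t+(1-t)\kappa$. The residuals at $z_0$ and $z_1$ thus have absolute values $t\kappa$ and $(1-t)\kappa$. Taking $f=f_{1/2}$ proves claim 2.

For claim 1, let $\Phi_j$ be the update map of step $j$ in (5), with its step sizes held fixed. It is monotone and nonexpansive in the max norm. Since the labeled values never change, it acts on each wire separately.

Define $\tilde u_0=f_t$ and $\tilde u_{j+1}=\Phi_j\tilde u_j$. With norms taken over one wire,

$$
\|\tilde u_{j+1}-f_t\|_\infty\le\|\Phi_j\tilde u_j-\Phi_jf_t\|_\infty+\|\Phi_jf_t-f_t\|_\infty\le\|\tilde u_j-f_t\|_\infty+\|\mathcal Tf_t-f_t\|_\infty .
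$$

Hence $\tilde u_j(z_0)\ge t-jt\kappa$ and $\tilde u_j(z_1)\le t+j(1-t)\kappa$.

Initially, $u_0\ge f_t$ on the wire of $x_0$ and $u_0\le f_t$ on the wire of $x_1$. By monotonicity, $u_j(z_0)\ge\tilde u_j(z_0)$ and $u_j(z_1)\le\tilde u_j(z_1)$ for all $j$. Therefore $u_j(z_1)-u_j(z_0)\le j\kappa\le j\rho^k$. ∎
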